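\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tx}{\tilde{x}}
\newenvironment{pf}[1]{\par\medskip\noindent\textit{Proof of #1.} }{\hfill$\Box$\par\medskip}

\title{\Large\bf Optimal Sign Recovery in Ising Models with Covariates:\\ Only the Weak Coefficients Raise the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an Ising model on $q$ nodes whose parameters are linear in $p$ covariates, with $d$ non-zero coefficients per node, and let $\lambda\asymp\sqrt{\log(npq)/n}$. Cheng, Levina, Wang and Zhu recover the signs of coefficients larger than $\lambda\sqrt d$ from a sample of size cubic in $d$, under incoherence and eigenvalue conditions. We give a polynomial-time estimator whose error in every edge coefficient is $O(\lambda(1+R))$, where $R$ is the total magnitude of the weak coefficients at the node. Strong coefficients do not enter this bound, even if their number is within logarithmic factors of $n$. We assume non-degenerate, light-tailed covariates and a bounded expected total coupling at each node. There is no condition on the information matrix, no minimum signal condition, and the degree of the graph may grow. A matching lower bound shows that the dependence on $R$ is optimal.
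\end{abstract}

\section{Introduction}

The edges of a pairwise Markov network record which variables remain dependent when all others are held fixed. For binary data, Cheng et al.\ (2012) let every parameter of the network be a linear function of $p$ subject-level covariates. They fit one $\ell_1$-penalized logistic regression for each of the $q$ nodes. Their Theorem 1 assumes incoherence, two eigenvalue bounds and $n\gtrsim M^2d^3\log(pq)$, where $d$ counts the non-zero coefficients at a node and $M$ bounds the covariates. It guarantees no false positives, and correct signs for coefficients above order $M\sqrt{d\log(pq)/n}$. The other coefficients may be arbitrarily small. Roach et al.\ (2025) study related discrete models.

Without covariates, the corresponding theorem is due to Ravikumar et al.\ (2010). Later work replaced its assumptions by a bound on the total coupling at each node. Vuffray et al.\ (2016) obtain bounds that depend on the degree, while Klivans and Meka (2017) and Wu et al.\ (2019) obtain the degree-free entrywise rate $(\log q/n)^{1/4}$. With many covariates the situation is different, because the couplings can be of order one while the $\ell_1$ norm of the coefficients is of order $\sqrt d$.

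For logistic regression, Li et al.\ (2015) reach a sample size quadratic in $d$ for fixed incoherent designs. Loh and Wainwright (2017) remove incoherence, with $n\gtrsim d^3\log p$ and a lower bound on every non-zero coefficient; Lee et al.\ (2024) give Bayesian results with the same cubic scaling. Debiasing needs no such lower bound, but leaves a remainder of order $d\log p/n$, in which every non-zero coefficient is counted (Cai et al., 2023). In the linear model, Li (2020) showed that strong coefficients can be discounted. The logistic model has a further obstacle. Even on the true support, maximum likelihood has a bias of order $d/n$ (Portnoy, 1988), and the jackknife analysis of Lin et al.\ (2024) requires $n\gg d^{3/2}$.

Here we prove the entrywise rate $\lambda(1+R)$ for edge coefficients, where $\lambda\asymp\sqrt{\log(npq)/n}$ and $R$ is the $\ell_1$ norm of the weak coefficients alone, and we show that it is optimal. This rate is never worse than $\lambda\sqrt d$. It equals $\lambda$ even with nearly $n$ strong and $1/\lambda$ weak edge coefficients per node. For graphs of bounded degree, the sample size falls from cubic to nearly linear in $d$. The result also covers growing graphs, for which the usual eigenvalue conditions fail.

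Several ingredients come from earlier work. Capped penalties and capped sparsity appear in Zhang (2010) and Zhang and Zhang (2014), and trimmed penalties in Bertsimas et al.\ (2017). Cancelling bias with complex noise goes back to Stefanski (1989); for higher-order bias correction see also Robins et al.\ (2008). Our balancing program follows Javanmard and Montanari (2014) and Athey et al.\ (2018), and the use of two independent pilots follows Newey and Robins (2018). The lower bound uses sparse mixtures as in Cai and Guo (2017). The step that separates strong from weak coefficients is a secant pseudo-response, whose bias vanishes when either of two pilots is exact.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

\section{The conditional Ising model and its estimation}

\subsection{Model set-up}

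We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\{0,1\}^q$. With $\tx=(1,x^T)^T$ and $\theta^*_{jk}=\theta^*_{kj}\in\mathbb R^{p+1}$, the model is
\[
\PP(y\mid x)\propto\exp\Big(\sum_j\tx^T\theta^*_{jj}\,y_j+\sum_{j<k}\tx^T\theta^*_{jk}\,y_jy_k\Big).
\]
The \emph{width} of node $j$ at $x$ is $W_j(x)=\sum_{k=1}^q|\tx^T\theta^*_{jk}|$.

Fix a node $j$, which we usually omit from the notation, and put $P=(p+1)q$. Let $Z\in\mathbb R^P$ have blocks $y_k\tx$ for $k\ne j$ and $\tx$ for $k=j$, and let $\theta^*$ have blocks $\theta^*_k=\theta^*_{jk}$. Then
\[
\PP(y_j=1\mid Z)=\sigma(\eta),\qquad \eta=Z^T\theta^*,\qquad \sigma(u)=1/(1+e^{-u}).
\]
We index blocks by $k$ and single coordinates by $a$. Coordinates in block $j$ are \emph{main effects}, and the others are \emph{edge coefficients}.

Given $\varepsilon\in(0,1)$, set
\[
L=\log(nP/\varepsilon),\qquad \lambda=K_3\sqrt{L/n},\qquad \vartheta=K_2\lambda .
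\]
The tuning constants $K_0,\dots,K_3\ge2$ and $\nu\in(0,1/2)$ are chosen in the Appendix. Let $d_1,d_0,D$ be positive integers such that, at every node,
\begin{equation}\label{sparse}
\sum_{a\text{ edge}}\min\Big(1,\frac{|\theta^*_a|}{\lambda}\Big)\le d_1,\quad
\sum_{a\text{ main}}\min\Big(1,\frac{|\theta^*_a|}{\lambda}\Big)\le d_0,\quad
\sum_{k\ne j}\min\Big(1,\frac{\|\theta^*_k\|_2}{\lambda}\Big)\le D .
\end{equation}
Bounds on the numbers of non-zero edge coefficients, non-zero main effects and neighbors always qualify, but exact sparsity is not required. Put $\omega_a=1$ for edge coefficients, $\omega_a=D$ for main effects, and
\[
d_*=d_1+Dd_0,\qquad \|v\|_*^2=\sum_a|v_a|^2/\omega_a,\qquad \|v\|_G=\sum_{k\ne j}\|v_k\|_2 .
\]
A coordinate is \emph{strong} if $|\theta^*_a|>4\omega_a\vartheta$, and \emph{weak} otherwise. Let $S$ be the set of strong coordinates, and define
\[
R=R_j=\sum_{a\notin S}|\theta^*_a| .
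\]
By \eqref{sparse}, $\sum_{a\in S}\omega_a\le d_*$ and $R\le4\vartheta d_*$.

\subsection{Fitting the model}

Split the data into folds $0,1,2,3$, each of size $2m$ with $m=\lfloor n/8\rfloor$. The first three give complex-valued pilots, and the last gives the estimate. The procedure uses neither $S$ nor $R$.

\subsubsection*{Pilot regressions}

In each fold draw $N\sim\mathrm{Poisson}(m)$. Set $\zeta_i=0$ for $i>N$. For $i\le N$ let the $\zeta_i$ be independent complex numbers of modulus $2$ whose argument has density $(1+\cos\phi)/2\pi$. Such a weight has $\E\zeta=1$ and $\E\zeta^r=0$ for $r\ge2$. Hence
\begin{equation}\label{mean}
\E h(\zeta)=h(0)+h'(0)\quad\text{for every $h$ holomorphic on }\{|\zeta|<3\}.
\end{equation}
Write $\widehat\E f=m^{-1}\sum_{i\le2m}\zeta_if(x^i,y^i)$. Let $\pi$ be the projection of $\mathbb C$ onto the strip $|\im u|\le1/2$, put $\tilde\sigma=\sigma\circ\pi$, and define the score
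\[
G(\theta)=\widehat\E\big[Z\{\tilde\sigma(Z^T\theta)-y_j\}\big],\qquad\theta\in\mathbb C^P .
\]

We use two kinds of shrinkage, with the convention $0/0=0$. The first is $\mathcal S(\theta)_a=(\theta_a/|\theta_a|)1\{|\theta_a|\le\omega_a\vartheta\}$. For the second, take disjoint groups of coordinates and an integer $r$, and let $H$ index the $r$ groups on which $\theta$ has the largest norm. The \emph{tail operator} is
\[
\cT(\theta)_b=\Big(\sum_{b'\notin H}\|\theta_{b'}\|_2\Big)\frac{\theta_b}{\|\theta_b\|_2}\quad\text{for groups }b\notin H,
\]
and is zero elsewhere. Let $\cT_1$, $\cT_0$ and $\cT_G$ be the tail operators for single edge coordinates with $r=d_1$, single main effects with $r=d_0$, and the blocks $k\ne j$ with $r=D$. Put
\[
V=G+\lambda\mathcal S+\frac{\nu}{D}\cT_G+\frac{\nu^2}{d_*}(\cT_1+\cT_0),
\]
\[
\mathcal K=\Big\{\theta:\ \sum_k\|\theta_k\|_2\le K_0,\ \ |Z^{iT}\theta|\le2A\text{ for all $i$ in the fold}\Big\},
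\]
where $A$ is given in assumption B3 below. Start from $\theta^1=0$, and let $\theta^{t+1}$ be the Euclidean projection of $\theta^t-(nP)^{-4}V(\theta^t)$ onto $\mathcal K$, for $t\le t_{\max}=(nP)^6$. Write $\theta^{h,t}$ for the iterates in fold $h$. Let $\bar\theta$ be the real part of the average of $\theta^{0,t}$ over $t\le t_{\max}$.

\subsubsection*{Balanced secant regression}

For each $t\le t_{\max}$ and each edge coordinate $a$, do the following. The index $i$ runs over fold 3.
\begin{enumerate}
\item Obtain $\theta'$ from $\theta^{0,t}$ by setting to zero all but the $D$ edge blocks of largest norm. Put
\[
T=\{a':|\theta'_{a'}|>\omega_{a'}\vartheta\},\qquad \cE_t=\Big\{x:\sum_k|\tx^T\theta^{0,t}_k|\le K_1\Big\}.
\]
\item Using only $T$, $\cE_t$ and the $Z^i$, find real $g_i$ with $|g_i|\le K_11\{x^i\in\cE_t\}$ such that $\varrho=e_a-m^{-1}\sum_ig_iZ^i$ satisfies
\begin{equation}\label{LP}
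\|\varrho\|_\infty\le\lambda,\qquad\|\varrho_T\|_\infty\le m^{-2}.
\end{equation}
If this linear program is infeasible, take $g=0$.
\item For $h=1,2$, let $\eta_h^i$ be the projection of $Z^{iT}\theta^{h,t}$ onto the rectangle $\mathcal R=\{|\re u|\le K_1+2,\ |\im u|\le1/2\}$. Put
\[
Y^i=\eta_1^i+\frac{y_j^i-\sigma(\eta_1^i)}{\int_0^1\sigma'(\eta_1^i+s(\eta_2^i-\eta_1^i))\,ds},\qquad
\hat\theta^t_a=\re\frac1m\sum_ig_iY^i .
\]
\end{enumerate}
The estimate $\hat\theta_a$ is the median of $\hat\theta_a^t$ over $t$. The whole procedure solves polynomially many linear and second-order cone programs.

\section{Asymptotics: the optimal threshold for model selection}

We make three assumptions, for some $\mu\in(0,1)$ and $A\ge M\ge1$.
\begin{description}
\item[B1] For every unit vector $u$, $\PP(|u^T\tx|\ge\mu)\ge\mu$ and $\E(u^T\tx)^2\le1/\mu$.
\item[B2] $\E W_j(x)\le1/\mu$ for every $j$.
\item[B3] $\PP(\|x\|_\infty>M\text{ or }\max_jW_j(x)>A)\le\varepsilon/(2n)$.
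\end{description}
B1 and B2 give $\sum_k\|\theta^*_k\|_2\le\mu^{-3}$. For sub-Gaussian $x$, B3 therefore holds with $A$ and $M$ of order $\sqrt L$. B1 holds, for example, for centered Gaussian covariates with covariance eigenvalues bounded above and below.

\begin{theorem}\label{main}
Assume B1--B3 and \eqref{sparse}. The tuning constants and a constant $C$ can be chosen, depending only on $\mu$, so that if $n\ge3$ and
\begin{equation}\label{size}
n\ge CA^2M^2\,d_*\,L\log^3n,
\end{equation}
then with probability at least $1-\varepsilon$ the following hold at every node $j$.
\begin{enumerate}
\item $\ell_2$ consistency: $\|\bar\theta-\theta^*\|_*\le C\lambda\sqrt{d_*}$.
\item Entrywise consistency: $|\hat\theta_a-\theta^*_a|\le C\lambda(1+R_j)$ for every edge coefficient $a$.
\item Sign consistency: let $\bar R\ge R_j$, and set to zero all $\hat\theta_a$ with $|\hat\theta_a|\le C\lambda(1+\bar R)$. Then every zero edge coefficient is estimated as zero, and every edge coefficient larger than $2C\lambda(1+\bar R)$ in absolute value receives the correct sign.
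\end{enumerate}
\end{theorem}

With at most $d$ non-zero coefficients per node, one can always take $\bar R=\min(\mu^{-3}\sqrt d,\,4\vartheta d_*)$. Also $d_*=O(d)$ if either the degree or $d_0$ is bounded. If the weak coefficients have bounded total magnitude, the threshold is of order $\lambda$ throughout the range \eqref{size}. For a fixed number of bounded covariates, \eqref{sparse} holds on every graph with $d_*=O(1/\lambda)$, and $R=O(1)$. Then \eqref{size} reduces to $n\gtrsim L\log^6n$.

For comparison, let $I_j^*=\E\sigma'(\eta)ZZ^T$ and $U^*_j=\E ZZ^T$, with the constant coordinate removed. Cheng et al.\ (2012) take the intercepts $\theta^*_{jj0}$ to be zero. Besides the incoherence condition A1, they assume A2: the restriction of $I_j^*$ to the true support has eigenvalues at least $\Delta_{\min}$, and $U_j^*$ has eigenvalues at most $\Delta_{\max}$.

\begin{proposition}\label{compare}
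If the intercepts vanish and A2 holds at every node, then $q$ is bounded by a function of $\Delta_{\min}$ and $\Delta_{\max}$. Moreover, B2 and the second inequality in B1 hold with $\mu$ depending only on these two constants.
\end{proposition}

Thus, with fixed constants, the earlier theorem covers only a bounded number of nodes. In that setting $d_*=O(d)$, and thresholding $\bar\theta$ gives the earlier sign guarantee for main effects as well. We drop A1 and add the first inequality in B1. If nothing is known about the tails of $W_j$, one can take $A=O(M\sqrt d)$, and \eqref{size} is still only quadratic in $d$.

When $q$ grows, even sparse eigenvalue conditions fail. For independent fair spins, $\E ZZ^T$ has a principal submatrix of size $r$ with an eigenvalue of at least $r/4$. Also, $x_l$ differs from $2x_l$ times an average of $r$ spins by a variable with second moment $O(1/r)$.

The next result shows that both terms of the rate are needed.

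\begin{theorem}\label{lower}
There are absolute constants $c,\mu,p_0>0$ with the following property. Let $q\ge2$, $p\ge p_0$, $\lambda_0=\sqrt{\log p/n}$, and let $k$ be an integer with $1\le k\le\min(p^{1/3},\lambda_0^{-2})$. Consider the models with $x$ uniform on $\{\pm1\}^p$ that satisfy B1 and B2, have at most one edge, and have at most $k+2$ non-zero coefficients per node, all but two of size at most $\lambda_0$. No procedure can, with probability at least $2/3$ in each of these models, select no zero edge coefficient and select every edge coefficient of size at least $c\lambda_0(1+k\lambda_0)$.
\end{theorem}

These models have $R\le k\lambda_0+O(1)$. So Theorems \ref{main} and \ref{lower} match up to constants when $\log(nq/\varepsilon)=O(\log p)$ and \eqref{size} holds.

\section{Summary and Discussion}

The cost of the other coefficients in selecting an edge coefficient is governed by the total magnitude of the weak ones. Weak effects shared by two nodes act as an unobserved confounder, whereas the bias caused by estimating strong effects can be removed.

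Theorem \ref{main} concerns a new estimator, and makes no claim about $\ell_1$-penalized logistic regression itself. Its running time is a large polynomial, and we have not tested it numerically. The first inequality in B1 does not follow from A1 and A2, although some such condition is needed once A1 is dropped, since duplicated covariates cannot be told apart. We do not claim optimality for the logarithms in \eqref{size}, for the weight $D$ on main effects, or for the dependence on $\mu$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. \emph{J. R. Stat. Soc. B} 80.

Bertsimas, D., Copenhaver, M. and Mazumder, R. (2017). The trimmed lasso: sparsity and robustness. arXiv:1708.04527.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

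Cai, T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118.

Cheng, J., Levina, E., Wang, P. and Zhu, J. (2012). Sparse Ising models with covariates. arXiv:1209.6342.

Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. (2021). Learning Ising models from one or multiple samples. \emph{STOC}.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{FOCS}.

Lee, J., Chae, M. and Martin, R. (2024). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Li, S. (2020). Debiasing the debiased Lasso with bootstrap. \emph{Electron. J. Stat.} 14.

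Li, Y.-H., Scarlett, J., Ravikumar, P. and Cevher, V. (2015). Sparsistency of $\ell_1$-regularized $M$-estimators. \emph{AISTATS}.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Loh, P.-L. and Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16.

Ravikumar, P., Wainwright, M. and Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann. Statist.} 38.

Roach, L., Li, Q., Wang, N. and Gao, X. (2025). High-dimensional covariate-dependent discrete graphical models and dynamic Ising models. arXiv:2511.14123.

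Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61.

Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23.

Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NeurIPS}.

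Wu, S., Sanghavi, S. and Dimakis, A. (2019). Sparse logistic regression learns all discrete pairwise graphical models. \emph{NeurIPS}.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.} 11.
\par}

\section*{Appendix: Proofs}

The proof of Theorem \ref{main} has three parts. Proposition \ref{root} constructs a root of a weighted estimating equation and controls holomorphic functions of it. Proposition \ref{pilot} shows that the pilots approach such a root, up to an error governed by $R$. We then analyze the secant step.

Condition on the event that no observation exceeds the bounds in B3, which costs probability $\varepsilon/2$. The observations remain independent, the law of $y$ given $x$ is unchanged, and B1 and B2 hold with $\mu/2$. After renaming $\mu$, we may assume that $\|Z\|_\infty\le M$ and $|\eta|\le A$ always.

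Constants $c,C$ depend only on $\mu$ and may change between occurrences. The tuning constants are fixed in the order $K_0,K_1,\nu,K_2,K_3$, with $K_0=2\mu^{-3}$, and the constant in \eqref{size} is fixed last. We write ``w.h.p.'' for probability at least $1-Ce^{-10L}$. Only $C(nP)^8$ such events are used, so their total failure probability is at most $\varepsilon/2$. We write $\langle u,v\rangle=\re\sum_au_a\bar v_a$. Standard concentration inequalities are used as in Boucheron et al.\ (2013) and Tropp (2012).

\subsection*{Roots of weighted estimating equations}

\begin{proposition}\label{root}
Let $\xi$ denote one observation, and let $B,K\ge1$. Let $w(\xi)\in[0,1]$ and $z(\xi)\in\mathbb R^r$ satisfy $\|z\|_2^2\le B$ and $\E wzz^T=\Id$. Let $\psi=\psi_\xi$ be holomorphic on the unit disc, with
\[
\psi'(0)=w,\qquad|\psi''|\le Kw,\qquad|\psi(0)|\le K,\qquad\E|\psi(0)|^2zz^T\preceq K\,\Id .
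\]
Let $\mathcal F$ be a set of at most $e^L$ real functions with $|f|\le M$ and $\E f^2\le K$. There is $C=C(K)$ such that, if $m\ge CM^2BL$, there is a random $\delta\in\mathbb C^r$, depending only on the weighted fold and auxiliary randomness, for which each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] $\max_{i\le2m}|z(\xi^i)^T\delta|\le C\sqrt{BL/m}$, and for all $f\in\mathcal F$,
\[
\big|\widehat\E[f\psi(z^T\delta)]-\E[f\psi(0)]\big|\le C\sqrt{L/m}.
\]
If $f$ is a linear function of $z$, the left side is at most $m^{-2}$.
\item[(b)] For any fixed real $u$, $|u^T\delta|\le C\|u\|_2\sqrt{L/m}$.
\item[(c)] Fix real vectors $b_1,\dots,b_{2m}$ with $\|b_i\|_2^2\le B$ and $m^{-1}\sum b_ib_i^T\preceq K\,\Id$. Fix functions $h_i$ that are holomorphic and bounded by $K$ on $\{|u|<1/2\}$. Then $X(\delta)=m^{-1}\sum h_i(b_i^T\delta)$ satisfies $|X(\delta)-X(0)|\le C\sqrt{L/m}$.
\end{enumerate}
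\end{proposition}

\begin{pf}{Proposition \ref{root}}
\emph{Step 1: a finite population.} Let $Q$ be the empirical law of $\lceil e^{30L}\rceil$ independent copies of $\xi$, and sample from $Q$ with replacement. W.h.p.\ no index is repeated among the first $2m$ draws. Given that event, these draws are independent copies of $\xi$. It is therefore enough to construct $\delta$ for the resampled data. By Chebyshev's inequality, w.h.p.\ the $Q$-means of $wzz^T$, $|\psi(0)|^2zz^T$, $f^2$ and $f\psi(0)$ are within $m^{-2}$ of their expectations. Fix such a $Q$, and let $\|\delta\|_Q$ be the maximum of $|z^T\delta|$ over its support.

\emph{Step 2: a path of roots.} Let the draws and their weights arrive at the times $t_i$ of a Poisson process of rate $m$. For $0\le t\le1$ put
\[
Q_tf=\frac1m\sum_{t_i\le t}\zeta_if(\xi^i)+(1-t)Qf,\qquad Q_t^+f=\frac2m\sum_{t_i\le t}f(\xi^i)+Qf,
\]
and $F_t(\delta)=Q_t[z\psi(z^T\delta)]$. Then $Q_0=Q$, and w.h.p.\ $Q_1=\widehat\E$. We construct $\delta_t$ with $\delta_0=0$ and $F_t(\delta_t)=F_0(0)$, stopping at the first time $t_*$ at which one of
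\begin{equation}\label{reg}
\|Q_t[wzz^T]-\Id\|<\tfrac14,\quad\|Q_t^+[wzz^T]\|<C_0,\quad\max_{\mathcal F}Q_t^+f^2<C_0,\quad\|\delta_t\|_Q<\rho_0
\end{equation}
fails, or at time 1. Set $\delta=\delta_{t_*}$.

For a suitable $C_0$, the first three conditions hold for all $t$ w.h.p. To see this, apply the matrix and scalar Bernstein inequalities to each of the first $2m$ partial sums, noting that $r\le B$. Then use that the number of arrivals by time $t$ stays within $C\sqrt{mL}$ of $mt$. Take $\rho_0=1/(8KC_0)$. Since $|\psi'(u)-w|\le Kw|u|$, before $t_*$ we have $\|F_t'-\Id\|\le1/2$ on $\{\|\cdot\|_Q\le2\rho_0\}$.

Between arrivals, let $\dot\delta_t=F_t'(\delta_t)^{-1}Q[z\psi(z^T\delta_t)]$, which keeps $F_t(\delta_t)$ constant. Now suppose that $\xi$ arrives with weight $\zeta$, and write $F,\delta$ for the values just before. The jump $J$ must solve
\begin{equation}\label{jump}
F(\delta+J)-F(\delta)+\frac\zeta m\,z(\xi)\,\psi_\xi\big(z(\xi)^T(\delta+J)\big)=0 .
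\end{equation}
Let $\Phi(J)$ be $J$ minus the left side, and consider any $|\zeta|\le3$. On a ball $\|J\|_2\le C\sqrt B/m$ we have $\|J\|_Q\le CB/m\le\rho_0$ and $\|\Phi'\|\le1/2+CB/m\le3/4$. If the constant in the radius is large enough, $\|\Phi(0)\|_2$ is at most a quarter of the radius. So $\Phi$ is a contraction of the ball. Its fixed point $J(\zeta)$ is a uniform limit of holomorphic iterates, and hence is holomorphic in $\zeta$. It satisfies
\[
J(0)=0,\qquad J'(0)=-m^{-1}F'(\delta)^{-1}z(\xi)\psi_\xi(z(\xi)^T\delta).
\]

\emph{Step 3: martingales.} By \eqref{mean}, the compensator of the jumps of $\delta_t$ has rate $mQ[J'(0)]=-\dot\delta_t$. Thus the stopped process $\delta_t$ is a martingale.

Next consider $Q_t[f\psi(z^T\delta_t)]$. Its drift is $b^T\dot\delta_t-Q[f\psi(z^T\delta_t)]$, where $b=Q_t[f\psi'(z^T\delta_t)z]$. Its jump is holomorphic in $\zeta$, vanishes at $0$, and has derivative $b^TJ'(0)+m^{-1}f(\xi)\psi_\xi(z(\xi)^T\delta)$ there. By \eqref{mean}, the compensator again cancels the drift. The same argument applies to $X(\delta_t)$, stopped in addition when $\max_i|b_i^T\delta_t|\ge1/8$.

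\emph{Step 4: the size of the jumps.} Let $v_*=\sup_{\|u\|_2=1}\E|u^TJ|^2$, where $u$ is complex and the expectation is over the arriving pair $(\xi,\zeta)$. Put $u'=F'(\delta)^{-T}u$, so that $\|u'\|_2\le2$. Taylor expansion of \eqref{jump} gives
\[
|u^TJ|\le\frac2m|u'^Tz(\xi)|\big(|\psi_\xi(0)|+Cw(\xi)\big)+CQ^+_{t-}\big[w\,|u'^Tz|\,|z^TJ|^2\big].
\]
The first term has second moment at most $C/m^2$. By Cauchy--Schwarz and \eqref{reg}, the square of the second is at most $C\|J\|_2^2\,Q^+_{t-}[w|u'^Tz|^2|z^TJ|^2]$. This has expectation at most $C(B/m^2)Bv_*$. Therefore $v_*\le C/m^2+C(B/m)^2v_*$, and so $v_*\le C/m^2$.

By \eqref{reg}, $\|b\|_2\le C$, and the jump of $Q_t[f\psi(z^T\delta_t)]$ is $b^TJ+O(M\|J\|_2^2+|f(\xi)|/m)$. By Cauchy's estimates, $\|\nabla X\|_2\le C$, and the jump of $X$ is $\nabla X^TJ+O(\|J\|_2^2)$. Also $M\|J\|_2^2\le C/m$. Hence these martingales, and $u^T\delta_t$ for unit $u$, have jumps at most $C(M+\sqrt B)/m$ and predictable quadratic variation at most $C/m$.

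\emph{Step 5: conclusion.} A real martingale with jumps at most $\beta$ and predictable quadratic variation at most $v$ stays within $C(\sqrt{vs}+\beta s)$ of its start with probability at least $1-2e^{-s}$ (van de Geer, 1995). Apply this to real and imaginary parts with $s=50L$. Each of our martingales then moves by at most $C\sqrt{L/m}$. A union bound over the support of $Q$ gives $\|\delta_t\|_Q\le C\sqrt{BL/m}<\rho_0$ for all $t\le t_*$. So w.h.p.\ $t_*=1$. In the same way, the additional stopping for $X$ w.h.p.\ does not occur. This proves the bounds of order $\sqrt{L/m}$. For $f$ linear in $z$, the identity $F_1(\delta)=F_0(0)$ gives $\widehat\E[f\psi(z^T\delta)]=Q[f\psi(0)]$, which completes (a).
\end{pf}

\subsection*{The pilot regressions}

We begin with a substitute for eigenvalue conditions. Variance lower bounds related to part (i) appear in Dagan et al.\ (2021). Write $v_{-j}$ for the edge coordinates of $v$.

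\begin{lemma}\label{curv}
Let $\cE$ be an event determined by $x$ with $\PP(\cE)\ge1-\mu/2$. For all $v\in\mathbb C^P$ and $k\ne j$,
\begin{enumerate}
\item[(i)] $\E1_\cE|Z^Tv|^2\ge c\|v_{-j}\|_2^2$;
\item[(ii)] $\E1_\cE|Z^Tv|^2+\|v\|_G^2\ge c\|v_j\|_2^2$;
\item[(iii)] $\E1_\cE|Z^Tv|\ge c\|v_k\|_2$.
\end{enumerate}
In particular, $\E1_\cE|Z^Tv|^2\ge c\|v\|_*^2$ if $v$ has at most $D$ non-zero edge blocks.
\end{lemma}

\begin{pf}{Lemma \ref{curv}}
It suffices to treat real $v$. Put $b_k=\tx^Tv_k$ and $W_0=4/\mu^2$. By B1, B2 and Markov's inequality, the event $\cE_k=\cE\cap\{W_k\le W_0,\ |b_k|\ge\mu\|v_k\|_2\}$ has probability at least $\mu/4$. On $\cE_k$, given $x$ and all spins except $y_k$, the variable $Z^Tv$ takes two values that differ by $b_k$, each with probability at least $\sigma(-W_0)$. This proves (iii). For (ii), take $L^2$ norms on $\cE_j$ in $|b_j|\le|Z^Tv|+\sum_{k\ne j}|b_k|$.

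For (i), condition on $x$. Let $p_k$ be the conditional mean of $y_k$ given the other spins, and let $r_k=y_k-p_k$. For any function $h(y)$,
\[
\E[r_kh\mid x]=\E\big[p_k(1-p_k)(h|_{y_k=1}-h|_{y_k=0})\mid x\big].
\]
Taking $h=r_l$ gives $|\E[r_kr_l\mid x]|\le|\tx^T\theta^*_{kl}|/16$ for $l\ne k$. Let $\mathcal G=\{k\ne j:W_k(x)\le W_0\}$, $U=\sum_{\mathcal G}b_kr_k$ and $s=\sum_{\mathcal G}b_k^2$. Then $\E[U^2\mid x]\le(1+W_0)s$. Taking $h=Z^Tv$ gives $\E[UZ^Tv\mid x]\ge\sigma'(W_0)s$. By Cauchy--Schwarz, $\E[(Z^Tv)^2\mid x]\ge cs$. Finally, $\E1_\cE s\ge\sum_{k\ne j}\mu^2\|v_k\|_2^2\,\PP(\cE_k)$.

The last assertion follows from (i), (ii) and $\|v\|_G^2\le D\|v_{-j}\|_2^2$.
\end{pf}

From $\sigma'(u)=1/(4\cosh^2(u/2))$ we have, for real $s,s'$ and $|b|\le2$,
\begin{equation}\label{sig}
|\arg\sigma'(s+ib)|\le|b|,\quad\sigma'(s)\le|\sigma'(s+ib)|\le\frac{\sigma'(s)}{\cos^2(b/2)},\quad\sigma'(s+s')\le e^{|s'|}\sigma'(s).
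\end{equation}
For $|u|\le4A$ define
\[
\Delta(u)=\tilde\sigma(\eta+u)-\sigma(\eta),\qquad\Gamma(u)=\bar u\Delta(u),\qquad\gamma(u)=\re\Gamma(u).
\]
Extend these functions to $\mathbb C$ by first projecting $u$ onto the disc of radius $4A$. Put $\cD(v)=\E\gamma(Z^Tv)$.

\begin{lemma}\label{scalar}
For $|u|,|u'|\le4A$ and $|e|\le1/8$,
\begin{align}
&\gamma(u)\ge\tfrac12|\pi u|\,|\Delta(u)|\ge|\Delta(u)|^2,\label{s1}\\
&|\Delta(u)|\ge c\min(|u|,1)\{\sigma'(\eta)+\sigma'(\eta+\re u)\},\label{s2}\\
&|u|\,|\tilde\sigma(\eta+e+u)-\tilde\sigma(\eta+e)-\Delta(u)|\le CA|e|\gamma(u),\label{s3}\\
&|\Gamma(u)-\Gamma(u')|\le CA|u-u'|\big(\sqrt{\gamma(u)}+\sqrt{\gamma(u')}\big).\label{s4}
\end{align}
\end{lemma}

\begin{pf}{Lemma \ref{scalar}}
We have $\Delta(u)=\pi u\int_0^1\sigma'(\eta+s\pi u)\,ds$. By \eqref{sig}, the integral has argument at most $1/2$ in absolute value and modulus at most $1/2$. Also $\im\Delta(u)$ has the sign of $\im u$, so $\re\{\overline{(u-\pi u)}\Delta(u)\}\ge0$. This gives \eqref{s1}. By \eqref{sig} again, the modulus of the integral is at least $c\{\sigma'(\eta)+\sigma'(\eta+\re u)\}/(1+|\re u|)$, which gives \eqref{s2}.

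The second factor on the left of \eqref{s3} is at most $C|e||u|\sigma'(\eta)$ if $|u|\le1/4$, by a bound on $\sigma''$. Otherwise it is at most $C|e|\{\sigma'(\eta)+\sigma'(\eta+\re u)\}$. In both cases it is at most $C|e||\Delta(u)|$ by \eqref{s2}. Now use $|u|\le8A|\pi u|$ and \eqref{s1}.

For \eqref{s4}, the left side is at most $|u-u'||\Delta(u)|+|u'||\Delta(u)-\Delta(u')|$. If $|u-u'|\ge1$, apply \eqref{s1}. Otherwise the last term is at most $C|u'||u-u'|\sigma'(\eta+\re u')\le CA|u-u'||\Delta(u')|$, and \eqref{s1} applies again.
\end{pf}

Suppose that $\sum_k\|v_k\|_2\le2K_0$. For large $C$, the event $\{W_j\le W_0,\ \sum_k|\tx^Tv_k|\le C\}$ has probability at least $1-\mu/2$. On it, \eqref{s1} and \eqref{s2} give $\gamma(Z^Tv)\ge c|Z^Tv|^2$. By Lemma \ref{curv} there is $c_1\in(0,1)$ such that, for all such $v$,
\begin{equation}\label{Dcurv}
\cD(v)\ge c_1\|v_{-j}\|_2^2,\qquad\cD(v)+\|v\|_G^2\ge c_1\|v_j\|_2^2 .
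\end{equation}

\begin{lemma}\label{unif}
Let $\tau=A^2M^2L\log^3m/m$. Let $f_i$ be either $\gamma$ or $\re(\zeta_i\Gamma)$, computed at $\eta=\eta^i$. W.h.p., for all $v$ with $\|v\|_1\le e^L$,
\[
\Big|\frac1m\sum_{i\le N}f_i(Z^{iT}v)-\cD(v)\Big|\le\frac14\cD(v)+C\tau(\|v\|_1^2+m^{-2}).
\]
\end{lemma}

\begin{pf}{Lemma \ref{unif}}
We adapt the chaining argument of Rudelson and Vershynin (2008). W.h.p.\ $|N/m-1|\le C\sqrt{L/m}$. Condition on such an $N$. Both choices of $f_i$ have mean $\cD(v)$. Let $X_f$ be the supremum of $|N^{-1}\sum f_i-\cD(v)|$ over $\mathcal V=\{\|v\|_1\le r,\ \cD(v)\le s^2\}$.

Approximate $v$ by an average of $CM^2r^2\epsilon^{-2}\log m$ randomly sampled multiples of coordinate vectors, treating real and imaginary parts separately. Hoeffding's inequality shows that $\mathcal V$ has $\epsilon$-entropy at most $CM^2r^2\epsilon^{-2}L\log m$ in the seminorm $\max_i|Z^{iT}v|$. By \eqref{s4}, the symmetrized process has sub-Gaussian increments in $CA\sqrt{(s^2+X_\gamma)/N}$ times this seminorm. Dudley's integral, cut off at $\epsilon=Mr/m$, gives
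\[
\E X_f\le C\sqrt\tau\,r\sqrt{s^2+\E X_\gamma}.
\]
Solving first for $f=\gamma$, we get $\E X_f\le C(\sqrt\tau rs+\tau r^2)$ for both choices. On $\mathcal V$ we have $|f_i|\le CM^2r^2$ and, by \eqref{s4}, $\E f_i^2\le CA^2M^2r^2s^2$. Talagrand's inequality gives $X_f\le C(\sqrt\tau rs+\tau r^2)$ except with probability $e^{-20L}$. Take a union bound over the $O(L^2)$ dyadic pairs with $1/m\le r\le2e^L$ and $\tau r^2\le s^2\le CM^2r^2$. The claim follows from the arithmetic--geometric mean inequality.
\end{pf}

\begin{lemma}\label{tail}
Let $\cT$ be a tail operator with parameter $r$, and let $v=\theta-\theta^o$. Let $\mathcal J$ be any set of at most $r$ groups, and put $e=\sum_{b\notin\mathcal J}\|\theta^o_b\|_2$. Then
\[
\langle\cT(\theta),v\rangle\ge\frac14\Big(\sum_b\|v_b\|_2\Big)^2-18\Big(r\sum_b\|v_b\|_2^2+e^2\Big).
\]
\end{lemma}

\begin{pf}{Lemma \ref{tail}}
Put $\alpha=\sum_{b\notin H\cup\mathcal J}\|v_b\|_2$, $\beta=e+(r\sum_b\|v_b\|_2^2)^{1/2}$ and $s=\sum_{b\notin H}\|\theta_b\|_2$. By the choice of $H$,
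\[
\alpha-\beta\le s\le\sum_{b\notin\mathcal J}\|\theta_b\|_2\le\alpha+\beta .
\]
The product $\langle\theta_b/\|\theta_b\|_2,v_b\rangle$ is at least $\|v_b\|_2-2\|\theta_b^o\|_2$, and also at least $-\|v_b\|_2$. Use the first bound outside $\mathcal J$ and the second on $\mathcal J$. This gives
\[
\langle\cT(\theta),v\rangle\ge s(\alpha-2\beta)\ge\alpha^2-3\alpha\beta-2\beta^2\ge\alpha^2/2-7\beta^2 .
\]
Finally, $\sum_b\|v_b\|_2\le\alpha+2\beta$.
\end{pf}

We now define the point that the pilots approach. Let $I=\E\sigma'(\eta)Z_SZ_S^T$ and $z=I^{-1/2}Z_S$. The set $S$ meets at most $D$ edge blocks. So Lemma \ref{curv}, with $\cE=\{W_j\le W_0\}$, gives $v^TIv\ge c\|v\|_*^2$. Hence
\[
\|z\|_2^2\le B:=CM^2d_*,\qquad(I^{-1})_{aa}\le C\omega_a .
\]
Apply Proposition \ref{root} with $w=\sigma'(\eta)$, $\psi(u)=\sigma(\eta+u)-y_j$, and $\mathcal F$ the coordinates of $Z$. Its hypotheses follow from \eqref{size}, \eqref{sig} and $\E[\psi(0)^2\mid Z]=w$. Define
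\[
\theta^o_S=\theta^*_S+I^{-1/2}\delta,\qquad\theta^o_{S^c}=\theta^*_{S^c}.
\]
Since $\E[\psi(0)\mid Z]=0$, for large $K_3$ we have w.h.p.
\begin{equation}\label{oracle}
|\theta^o_a-\theta^*_a|\le\sqrt{\omega_a}\,\lambda\ \text{ for all }a,\qquad\|G(\theta^o)\|_\infty\le\lambda,\qquad\|G(\theta^o)_S\|_\infty\le m^{-2}.
\end{equation}
Moreover, $|Z^{iT}(\theta^o-\theta^*)|\le\rho:=C\sqrt{BL/m}$ on the fold itself, by (a), and on fold 3, by (b). By \eqref{size}, $A\rho$ is as small a constant as we wish. It follows that $\theta^o\in\mathcal K$, because $|\theta^o_a|\le2|\theta^*_a|$ for all $a$.

\begin{proposition}\label{pilot}
W.h.p., the errors $v^t=\theta^t-\theta^o$ satisfy
\[
\frac1{t_{\max}}\sum_{t\le t_{\max}}\big\{\cD(v^t)+\|v^t\|_*^2\big\}\le C(\lambda^2+\lambda R).
\]
\end{proposition}

\begin{pf}{Proposition \ref{pilot}}
Let $\theta\in\mathcal K$ and $v=\theta-\theta^o$. We bound the terms of $\langle V(\theta),v\rangle$ in turn.

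\emph{The score.} We have $|Z^{iT}v|\le4A$ on the fold. Use \eqref{s3} with $e=Z^{iT}(\theta^o-\theta^*)$, and then both cases of Lemma \ref{unif}. Since $A\rho$ is small,
\begin{equation}\label{p1}
\langle G(\theta)-G(\theta^o),v\rangle\ge\tfrac12\cD(v)-C\tau\|v\|_1^2-C\lambda^2 .
\end{equation}

\emph{The capped penalty.} Consider the contribution of coordinate $a$ to $\langle G(\theta^o)+\lambda\mathcal S(\theta),v\rangle$, using \eqref{oracle}.
\begin{itemize}
\item If $a\notin S$ and $|\theta_a|\le\omega_a\vartheta$, it is at least $-\lambda|v_a|+\lambda(|v_a|-2|\theta^*_a|)$.
\item If $a\notin S$ and $|\theta_a|>\omega_a\vartheta$, it is at least $-\lambda|v_a|$. In this case $|v_a|\le|\theta_a^*|$ or $|v_a|\ge\omega_a\vartheta/2$.
\item If $a\in S$, it is at least $-m^{-2}|v_a|-\lambda|v_a|1\{|\theta_a|\le\omega_a\vartheta\}$. When the indicator is one, $|v_a|\ge2\omega_a\vartheta$.
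\end{itemize}
Summing, and using $\|v_S\|_1\le C\sqrt{d_*}$, we get
\begin{equation}\label{p2}
\langle G(\theta^o)+\lambda\mathcal S(\theta),v\rangle\ge-2\lambda R-(2/K_2)\|v\|_*^2-C\lambda^2 .
\end{equation}

\emph{The tail operators.} Take $\nu=c_1/144$. For $\cT_G$, use Lemma \ref{tail} with $\mathcal J=\{k\ne j:\|\theta^*_k\|_2\ge\lambda\}$. The other edge blocks contain no strong coordinate, so $e\le\min(\lambda D,R)$. With \eqref{Dcurv}, this gives
\begin{equation}\label{p3}
\tfrac12\cD(v)+\frac\nu D\langle\cT_G(\theta),v\rangle\ge\tfrac38\cD(v)+\frac\nu{4D}\|v\|_G^2-C\lambda R\ge\tfrac18\cD(v)+\frac{c_1\nu}4\|v\|_*^2-C\lambda R .
\end{equation}
For $\cT_1$ and $\cT_0$, let $\mathcal J$ consist of the strong coordinates of the relevant type. Then $e\le R\le4\vartheta d_*$, and so
\begin{equation}\label{p4}
\frac{\nu^2}{d_*}\langle\cT_1(\theta)+\cT_0(\theta),v\rangle\ge\frac{\nu^2}{8d_*}\|v\|_1^2-\frac{c_1\nu}8\|v\|_*^2-C\lambda R .
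\end{equation}

Choose $K_2=32/(c_1\nu)$. By \eqref{size}, the coefficient $C\tau$ in \eqref{p1} is at most $\nu^2/(8d_*)$. Combining \eqref{p1}--\eqref{p4},
\[
\langle V(\theta),v\rangle\ge c\{\cD(v)+\|v\|_*^2\}-C(\lambda^2+\lambda R)\quad\text{for all }\theta\in\mathcal K .
\]
On $\mathcal K$ we have $\|V\|_2\le CnP$. Projection onto $\mathcal K$ does not increase the distance to $\theta^o$, so
\[
\|v^{t+1}\|_2^2\le\|v^t\|_2^2-2(nP)^{-4}\langle V(\theta^t),v^t\rangle+C(nP)^{-6}.
\]
This remains true for a feasible projection computed to accuracy $(nP)^{-6}$. Summing over $t$ shows that the average of $\langle V(\theta^t),v^t\rangle$ is at most $C(nP)^{-2}\le C\lambda^2$.
\end{pf}

\subsection*{Proofs of the results in Section 3}

\begin{pf}{Theorem \ref{main}}
Part 1 follows from Proposition \ref{pilot}, convexity of $\|\cdot\|_*^2$, \eqref{oracle} and $R\le4\vartheta d_*$. Part 3 follows from part 2, which we now prove.

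Let $\theta^{o,h}$ and $\delta^h$ be the vectors $\theta^o$ and $\delta$ for fold $h$, constructed independently across folds. Put $v^h=\theta^{h,t}-\theta^{o,h}$. By Proposition \ref{pilot} and Markov's inequality, at least three quarters of the indices $t$ satisfy
\begin{equation}\label{good}
\sum_{h=0}^2\{\cD(v^h)+\|v^h\|_*^2\}\le C(\lambda^2+\lambda R).
\end{equation}
It suffices to show that $|\hat\theta^t_a-\theta^*_a|\le C\lambda(1+R)$ for these $t$. The probabilistic bounds below are applied to every $t$, without conditioning on \eqref{good}.

\emph{Step 1: the set $T$.} The edge blocks with $\|\theta^*_k\|_2<\lambda$ have total squared norm at most $\lambda R$, and there are at most $D$ other edge blocks. Hence, under \eqref{good},
\[
\|\theta'-\theta^{o,0}\|_*^2\le C(\|v^0\|_*^2+\lambda R)\le C(\lambda^2+\lambda R).
\]
If $b\in S\setminus T$, then $|\theta'_b-\theta^{o,0}_b|\ge|\theta^*_b|/2$, so $b$ contributes at least $\lambda|\theta^*_b|$ to the left side. If $b\in T$ and $|\theta^*_b|<\lambda$, it contributes at least $\omega_b\lambda^2$. The coordinates with $|\theta^*_b|\ge\lambda$ have total weight at most $d_*$. Therefore
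\begin{equation}\label{T}
\|\theta^*_{T^c}\|_1\le C(\lambda+R),\qquad\sum_{b\in T}\omega_b\le Cd_* .
\end{equation}

\emph{Step 2: feasibility of \eqref{LP}.} Condition on fold 0, and suppose that the second bound in \eqref{T} holds. For large $K_1$, Markov's inequality gives $\PP(\cE_t)\ge1-\mu/2$. The set $\{\E[g(Z)Z]:|g|\le K1_{\cE_t}\}$ is compact and convex, with support function $K\E1_{\cE_t}|Z^Tv|$. By Lemma \ref{curv}(iii), this is at least $v_a$ for a suitable $K=K(\mu)$. So there is such a function $g$ with $\E[gZ]=e_a$.

Apply Proposition \ref{root} to fold 3, with
\[
w=1_{\cE_t},\qquad\tilde z=(\E wZ_TZ_T^T)^{-1/2}Z_T,\qquad\psi(u)=g(Z)+wu,
\]
and $\mathcal F$ the coordinates of $Z$. Since $T$ meets at most $D$ edge blocks, Lemma \ref{curv} and \eqref{T} give $\|\tilde z\|_2^2\le CM^2d_*$. Let $\tilde\delta$ be the resulting root. By (a), for large $K_3$, w.h.p.\ the numbers
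\[
g_i=\re\big[\zeta_i\{g(Z^i)+w^i\tilde z^{iT}\tilde\delta\}\big]
\]
satisfy \eqref{LP} and $|g_i|\le2(K+1)w^i$. Thus the program is feasible if $K_1\ge2(K+1)$.

From now on, $g_i$ denotes the solution found by the algorithm. It depends only on fold 0 and the $Z^i$ of fold 3.

\emph{Step 3: decomposition.} Define
\[
\beta_i(s_1,s_2)=s_1+\frac{\sigma(\eta^i)-\sigma(s_1)}{\int_0^1\sigma'(s_1+s(s_2-s_1))\,ds}-\eta^i .
\]
By \eqref{sig}, the denominator has real part at least $c$ when $s_1$ and $s_2$ are within $1/2$ of $\mathcal R$. On that domain $\beta_i$ is holomorphic and bounded by $C+|\eta^i|$. The key property of the secant is
\begin{equation}\label{secant}
\beta_i(\eta^i,s_2)=\beta_i(s_1,\eta^i)=0 .
\end{equation}
Given folds 0--2 and all $Z^i$, the $Y^i$ are independent and bounded, with means $\eta^i+\beta_i(\eta_1^i,\eta_2^i)$. Also $m^{-1}\sum g_i\eta^i=\theta^*_a-\varrho^T\theta^*$. By Hoeffding's inequality, \eqref{LP} and \eqref{T}, w.h.p.
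\begin{equation}\label{dec}
|\hat\theta^t_a-\theta^*_a|\le C\lambda(1+R)+\Big|\frac1m\sum_ig_i\beta_i(\eta_1^i,\eta_2^i)\Big| .
\end{equation}

Let $\gamma_h^i=\gamma(Z^{iT}v^h)$, computed at $\eta^i$. These variables lie in $[0,CA]$, and $v^h$ is independent of fold 3. Bernstein's inequality gives $m^{-1}\sum_i\gamma^i_h\le C\cD(v^h)+CAL/m$ w.h.p. So under \eqref{good},
\begin{equation}\label{gam}
\frac1m\sum_i(\gamma^i_0+\gamma^i_1+\gamma^i_2)\le C\lambda(1+R).
\end{equation}

\emph{Step 4: observations with $|\eta^i|>K_1+1$.} Suppose that $g_i\ne0$, so that $|Z^{iT}\theta^{0,t}|\le K_1$. Then $u=Z^{iT}v^0$ satisfies $|\eta^i+u|\le K_1+\rho\le K_1+1/8$. Thus $|u|\le2A$ and $|\re u|\ge c|\eta^i|$. Now \eqref{s1} and \eqref{s2} give $\gamma_0^i\ge c|\eta^i|\ge c|\beta_i|$. By \eqref{gam}, these observations contribute at most $C\lambda(1+R)$ to \eqref{dec}.

\emph{Step 5: observations with $|\eta^i|\le K_1+1$.} Let $\mathcal I$ be their index set. Let $o_h^i$ be the projection of $\eta^i+z^{iT}\delta^h$ onto $\mathcal R$. W.h.p.\ this projection has no effect, since $|z^{iT}\delta^h|\le\rho$. Cauchy's estimate bounds the mixed derivative of $\beta_i$ on $\mathcal R^2$. Therefore
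\begin{equation}\label{mixed}
\beta_i(\eta_1^i,\eta_2^i)=\beta_i(o_1^i,\eta_2^i)+\beta_i(\eta_1^i,o_2^i)-\beta_i(o_1^i,o_2^i)+O\big(|\eta_1^i-o_1^i|\,|\eta_2^i-o_2^i|\big).
\end{equation}
By \eqref{s1} and \eqref{s2}, $|\eta_h^i-o_h^i|^2\le C\min(|Z^{iT}v^h|,1)^2\le C\gamma_h^i$. So the last term contributes at most $C\lambda(1+R)$, by \eqref{gam}.

For the first term, condition on folds 0, 2 and 3 and their auxiliary randomness. This fixes the function
\[
X(\delta)=\frac1m\sum_{i\in\mathcal I}g_i\,\beta_i(\eta^i+z^{iT}\delta,\ \eta_2^i),
\]
and $X(0)=0$ by \eqref{secant}. On $\mathcal I$ we have $\sigma'(\eta^i)\ge c$, so the matrix Bernstein inequality gives $m^{-1}\sum_{\mathcal I}z^iz^{iT}\preceq C\,\Id$ w.h.p. Proposition \ref{root}(c), for fold 1, now gives $|X(\delta^1)|\le C\lambda$ w.h.p. The third term of \eqref{mixed} is treated in the same way, with $o^i_2$ in place of $\eta^i_2$. For the second, exchange folds 1 and 2. Substituting these bounds in \eqref{dec} proves part 2.
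\end{pf}

\begin{pf}{Proposition \ref{compare}}
Since $u^2\sigma'(u)\le1$, A2 gives $\Delta_{\min}\|\theta^*\|_2^2\le\E\eta^2\sigma'(\eta)\le1$ at every node. Hence $\E\eta^2\le\kappa:=\Delta_{\max}/\Delta_{\min}$. By Markov's inequality, $\PP(y_k=1)\ge\pi_0:=\sigma(-\sqrt{2\kappa})/2$ for all $k$. Therefore
\[
(q-1)^2\pi_0^2\le\E\Big(\sum_{k\ne j}y_k\Big)^2\le(q-1)\Delta_{\max},
\]
which bounds $q$. The matrix $\E xx^T$ is a principal submatrix of $U^*_j$, so $\E(u^T\tx)^2\le1+\Delta_{\max}$ for unit $u$. Finally, $\E W_j\le\sqrt{(1+\Delta_{\max})q/\Delta_{\min}}$.
\end{pf}

\begin{pf}{Theorem \ref{lower}}
Let $\PP_0$ be the model with all coefficients zero. Put $s_j=2y_j-1$ and $\kappa=\lambda_0/\sqrt{54}$. We construct two mixtures whose $n$-sample laws have $\chi^2$ divergence $o(1)$ from that of $\PP_0$ as $p\to\infty$. In both, the nodes $j>2$ are independent fair spins. A procedure as in the theorem selects no edge coefficient with probability at least $2/3$ under $\PP_0$. For large $p$, it therefore cannot select one with probability at least $2/3$ under either mixture.

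For the first mixture, let $\PP(s_1,s_2\mid x)\propto\exp(\kappa x_ls_1s_2)$, with $l$ uniform on $\{1,\dots,p\}$. The edge coefficient is $4\kappa$, and the likelihood ratio of one observation is $1+x_ls_1s_2\tanh\kappa$. Thus $\chi^2\le e^{n\kappa^2}/p=o(1)$.

For the second, let $U$ be a uniform $k$-subset of $\{1,\dots,p\}$, put $h=\kappa\sum_{l\in U}x_l$, and let
\[
\PP(s_1,s_2\mid x)\propto\exp\{h(s_1+s_2)-Js_1s_2\}.
\]
The edge coefficient is $-4J$, the intercepts are $2J$, and the $k$ slopes at each node are $2\kappa$. The likelihood ratio is $\mathcal L_U=1+f_1(h)(s_1+s_2)+f_2(h)s_1s_2$. Here $f_1(h)=\E[s_1\mid h]$ is odd and 2-Lipschitz, and $f_2(h)=\tanh(\frac12\log\cosh2h-J)$ is 1-Lipschitz.

As a function of $J$, the mean $\E f_2(h)$ is 1-Lipschitz. We have $\E h^2=k\kappa^2\le1/54$ and $\E h^4\le3(\E h^2)^2$. At $J=0$ the mean is at least $c\,\E\min(h^2,1)\ge ck\kappa^2$. At $J=1$ it is at most $\E h^2-\tanh1<0$. So we can choose $J\in[ck\kappa^2,1]$ with $\E f_2(h)=0$.

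Given the covariates in $U\cap U'$, the variables $f_r(h_U)$ and $f_r(h_{U'})$ are independent and have the same conditional mean. That mean is a centered Lipschitz function of $\kappa\sum_{U\cap U'}x_l$, with the same Lipschitz constant as $f_r$. Hence $\E_0\mathcal L_U\mathcal L_{U'}\le1+9\kappa^2|U\cap U'|$. Comparing the hypergeometric and binomial moment generating functions,
\[
1+\chi^2\le\E\,p^{|U\cap U'|/6}\le(1+kp^{-5/6})^k\le\exp(p^{-1/6}).
\]

All these models satisfy B1, by the Paley--Zygmund inequality, and B2, with an absolute $\mu$. Since $\max(4\kappa,4J)\ge c\lambda_0(1+k\lambda_0)$, the theorem follows.
\end{pf}

\end{document}
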